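\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.4in]{geometry}

\newcommand{\capV}{\mathrm{Cap}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RAC}{\mathrm{RAC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\bl}{\mathrm{bl}}
\newcommand{\old}{\mathrm{old}}

\begin{document}

\begin{center}
\begin{LARGE}
\textbf{Maximum waiting time for autonomous shuttles:\\
Asymptotically tight bounds for the\\ online PDP in tram mode\\}
\end{LARGE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bsaybes, Quilliot and Wagler analyzed the total tour length of autonomous shuttles running on a circuit (tram mode) or on a line (elevator mode), and left the waiting time of the customers for future work. We study the maximum waiting time in their model. Passengers do not change vehicles, groups may be split, and we allow an additive constant in the definition of competitiveness.
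On a circuit with $n\ge4$ stations where, as they assume, no ride passes through the origin, we show that no online algorithm, even a randomized one, has a competitive ratio below $\lfloor n/2\rfloor$. We match this with a deterministic algorithm of ratio $n/2+O(\sqrt n)$. Both bounds hold for every number of vehicles and every capacity.
No algorithm is competitive if rides may pass through the origin of such a circuit and the fleet has at least two seats. The same holds for one elevator on a line with at least three equidistant stations.
\end{abstract}

\section{Introduction}

Small driverless vehicles can provide the internal transport of a closed site such as a factory or a campus. For the vehicles of the VIPAFLEET project, called VIPAs, Bsaybes, Quilliot and Wagler~\cite{BQW} model this service as an online Pickup-and-Delivery Problem (PDP) and analyze two ways of operating it:
\begin{itemize}
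\item \emph{Tram mode:} the vehicles go round a one-way circuit.
\item \emph{Elevator mode:} a single vehicle goes back and forth on a line.
\end{itemize}
Their objective is the total tour length. Their best ratios are obtained by holding a vehicle until it can be filled, which may keep a customer waiting for an arbitrarily long time. They name the minimization of waiting times as a task for future work. We ask how far their guarantees can be extended in this direction, taking the maximum waiting time as the objective.

The closest earlier result is negative. Krumke et al.~\cite{Krumke} showed that the online Dial-a-Ride Problem has no competitive algorithm for the maximum flow time, even with an additive constant and on the uniform metric space with three points. Guarantees are known for request sequences that do not overload the system~\cite{HKR}. For related scheduling problems, constant ratios are known if the online algorithm has more capacity or speed than the adversary; examples are flows on a switch~\cite{JRS} and packets on a line~\cite{Anton}. The packet problem, see~\cite{Boyar} for recent work, differs from ours in that a packet may be stored at intermediate nodes, whereas a passenger keeps a seat for the whole ride. Waiting times for a one-way shuttle with known demand are studied in~\cite{DM}. For the maximum waiting time in tram mode, we know of no earlier competitive algorithm and of no lower bound that grows with the circuit.

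We show that the tram mode of~\cite{BQW}, where no ride passes through the origin of the circuit, admits a competitive algorithm without extra resources and without a restriction on the load. With an additive constant allowed, the best possible ratio for $n$ stations is $(1/2+o(1))\,n$, with or without randomization. Section~2 fixes the model. In Section~3 we prove the lower bound and the matching upper bound. We then show that no finite ratio is possible with rides through the origin (given four stations and two seats), nor in elevator mode (given three equidistant stations). Section~4 summarizes the results.

\section{Problem description and model}

A \emph{circuit} $C$ has stations $v_0,\dots,v_{n-1}$ and origin $v_0=v_n$. Its arcs are numbered $1,\dots,n$, where arc $e$ leads from $v_{e-1}$ to $v_e$. The arcs have arbitrary positive lengths, which we scale so that $|C|=1$. There are $k$ VIPAs of capacity $\capV$. They start in $v_0$ at time $0$, drive at unit speed in the direction of the circuit, and may wait at any station. Boarding takes no time, and the VIPAs do not obstruct each other. Throughout, we put
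\[
K=k\cdot\capV \qquad\text{and}\qquad p=\lfloor n/2\rfloor .
\]

An instance is a finite sequence $\sigma$ of requests, with no bound on the time horizon. As in the optimal offline solution of~\cite{BQW}, the passengers of one request may travel separately. We therefore regard $\sigma$ as a sequence of single passengers, where passenger $j$ has
\begin{itemize}
\item a release date $t_j\ge0$, at which $j$ becomes known,
\item a \emph{path}, consisting of the arcs from the start station to the destination of $j$.
\end{itemize}
Following~\cite{BQW}, we assume (except in Section~\ref{sec:through}) that $v_0$ is not an interior station of any path. Each path is then an interval $[e,e']$ of arcs. A passenger is picked up by one VIPA, not before $t_j$, and stays on board until this VIPA reaches the destination.

The \emph{waiting time} of $j$ is the pickup time minus $t_j$. We write $\ALG(\sigma)$ for the maximum waiting time under an algorithm $\ALG$, and $\OPT(\sigma)$ for the offline optimum with the same fleet. An online algorithm is \emph{$c$-competitive} if
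\[
\E[\ALG(\sigma)]\le c\cdot\OPT(\sigma)+\beta\qquad\text{for all }\sigma,
\]
where $\beta$ may depend on the network and the fleet, but not on $\sigma$. The expectation refers to the random choices of the algorithm, which the adversary does not see; see~\cite{BE}. The additive constant is needed, as in~\cite{Krumke}, because the adversary can park a VIPA at the right station and serve a request with no waiting at all.

\section{Online algorithms and competitive analysis}

\subsection{Tram mode}

\paragraph{Offline solutions via rounds:}
We first show that little is lost by letting all VIPAs drive together. For $s=1,2,\dots$, \emph{round} $s$ is a lap of all VIPAs that starts in $v_0$ at time $s$ and ends at time $s+1$. The first round starting after the release of passenger $j$ is $a_j=\lfloor t_j\rfloor+1$. A \emph{plan} assigns to each passenger $j$ a round $s_j\ge a_j$ such that each arc is used by at most $K$ passengers per round. Its \emph{delay} is $\max_j(s_j-a_j)$. Let $F^*$ be the minimum delay of a plan for $\sigma$.

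\begin{lemma}\label{lem:rounds}
A plan with delay $\Delta$ yields a schedule with maximum waiting time at most $\Delta+2$. Conversely, $F^*\le\OPT(\sigma)+2$.
\end{lemma}

\begin{proof}
The paths in one round form an interval graph with clique number at most $K$. As in~\cite{BQW}, a coloring with $K$ colors assigns the passengers to seats. Passenger $j$ is picked up before time $s_j+1\le t_j+\Delta+2$.

Now take any schedule. Write the pickup time of $j$ as $\theta_j=\ell_j+x_j+\omega_j$. Here $\ell_j$ is the number of laps that the VIPA serving $j$ has completed, $x_j\in[0,1)$ is its position, and $\omega_j$ is the total time it has stood still. Put $s_j=\ell_j+\lfloor\omega_j\rfloor+2$. Then $\theta_j<s_j\le\theta_j+2$, so $0\le s_j-a_j\le\theta_j-t_j+2$. Both $\ell_j$ and $\lfloor\omega_j\rfloor$ are nondecreasing along the tour of a VIPA. Hence its passengers with equal $s_j$ have equal $\ell_j$. They ride in the same lap, so at most $\capV$ of them use any one arc. Thus the $s_j$ form a plan.
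\hfill$\square$
\end{proof}

\paragraph{Lower bound for all online algorithms:}
As usual in lower bounds for flow times, the adversary keeps the system fully loaded so that the online algorithm cannot catch up after a mistake. To cover randomized algorithms, we use a random sequence, as in Yao's principle~\cite{BE}.

Suppose that $\E[\ALG(\sigma)]\le w$, with $w>0$, for every sequence that the adversary may produce. From now on, expectations are taken over both the sequence and the algorithm, so that $\E[\ALG]\le w$. All release dates are integers. We use the following terms.
\begin{itemize}
\item A \emph{group} consists of $K$ passengers with the same path. We count passengers in groups, that is, we divide their number by $K$.
\item A \emph{pattern} is a set of arc-disjoint paths. To release a pattern means to release one group on each of its paths.
\item A passenger is \emph{waiting} at time $t$ if released before $t$ and not picked up by $\ALG$ before $t$. The \emph{backlog} $q_e(t)$ is the amount of such passengers whose path contains arc $e$, counted in groups.
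\item An interval $[t,t')$ with integers $t<t'$ is a \emph{long stretch} if $t'-t\ge w\mu$, where $\mu$ is the amount released before $t$, counted in groups. We write $\old$ for the part of this amount that is still waiting at $t'$.
\end{itemize}

\begin{lemma}\label{lem:backlog}
The following statements hold, even if rides may pass through $v_0$.
\begin{enumerate}
\item[(a)] Let $t<t'$ be integers. If $z$ groups using arc $e$ are released in $[t,t')$, then $q_e(t')\ge q_e(t)+z-(t'-t)-1$.
\item[(b)] For a long stretch, $\old\le\ALG/w$, and hence $\E[\old]\le1$.
\item[(c)] Suppose that the same pattern, and nothing else, is released at each integer time of a long stretch $[t,t')$. If the (possibly random) arcs $e$ and $e'$ lie on a common path of this pattern, then $\E[q_{e'}(t')]\ge\E[q_e(t)]-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A passenger using $e$ enters this arc less than one lap after the pickup. So the passengers that a VIPA picks up in $[t,t')$ are spread over at most $t'-t+1$ of its traversals of $e$. Each traversal carries at most $\capV$ of them.

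(b) We have $\old\le\mu$. If $\old>0$, then $\ALG\ge t'-t\ge w\mu$.

(c) By (a), $q_e(t')\ge q_e(t)-1$. Every passenger of the stretch who uses $e$ also uses $e'$, so $q_{e'}(t')\ge q_e(t')-\old$. Now apply (b).
\hfill$\square$
\end{proof}

In the next example, the adversary holds a stock of $N$ groups on every even arc and keeps one secretly chosen odd arc free of stock. Almost every path used at that stage pairs an even arc with an odd one, so the online algorithm has about the same total backlog on the odd arcs as on the even arcs. The adversary then fills the secret arc with new requests while clearing its own stock. Finally, it spreads the online backlog of this arc to all even arcs and starts again.

\begin{example}\label{ex:tram}
Let $n\ge4$ and let $N\ge1$ be an integer. On the arcs $1,\dots,2p$, consider the paths
\[
L_i=[2i-1,2i]\quad(1\le i\le p),\qquad R_i=[2i,2i+1]\quad(1\le i<p),\qquad R_p=[2p,2p],
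\]
and the patterns
\[
\Pi_\gamma=\{L_1,\dots,L_\gamma,R_{\gamma+1},\dots,R_p\}\qquad(0\le\gamma\le p).
\]
The pattern $\Pi_p$ covers all $2p$ arcs. For $\gamma<p$, the pattern $\Pi_\gamma$ covers all of them except arc $2\gamma+1$. The sequence consists of consecutive \emph{phases}. In each phase, one pattern is released per time unit, as follows.
\begin{enumerate}
\item For each $\gamma=1,\dots,p-1$, repeat $N$ times: release $\Pi_\gamma$ once (a \emph{special} release), and then alternate between $\Pi_p$ and $\Pi_0$ for $2N$ time units, starting with $\Pi_p$. At the very first time of this step, also release $N$ extra copies of $\Pi_0$.
\item Continue to alternate between $\Pi_p$ and $\Pi_0$ for a long stretch.
\item Choose $\alpha\in\{0,\dots,p-1\}$ uniformly and independently of everything else. Release $\{[2\alpha+1,2\alpha+1]\}$ for $N$ time units.
\item Release $\{[1,2p-1]\}$ for a long stretch.
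\item Release $\{[2,2p]\}$ for a long stretch.
\end{enumerate}

The adversary knows $\alpha$ in advance. It starts a lap with all VIPAs at every integer time and serves the groups of each path in order of release. Normally it serves one group on each path of the pattern just released, so that the extra copies of $\Pi_0$ leave a stock of $N$ groups on each path of $\Pi_0$. There are two exceptions:
\begin{itemize}
\item If $\alpha\ge1$, it serves $\Pi_0$ at each of the $N$ special releases of $\Pi_\alpha$. For every $\alpha$, its stock after Step~1 therefore consists of $N$ copies of $\Pi_\alpha$.
\item In each lap of Step~3, it serves a copy of $\Pi_\alpha$ together with the new group on arc $2\alpha+1$. This clears the stock.
\end{itemize}
After each lap, at most $N$ groups are in stock on any path. So a group in stock leaves once its path has been served $N$ more times. Any $2N+1$ consecutive laps of Steps~1--3 include at most one special release. Among the other laps, every second one serves the path in Steps~1 and~2, and every one does so in Step~3 if the path is still in stock. Hence a group released at time $t$ is served in a lap starting no later than $t+2N+1$, and
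\[
\OPT(\sigma)\le2N+2
\]
for any number of phases and all random choices.
\end{example}

\begin{theorem}\label{th:lower}
Consider one or several VIPAs of any capacity in tram mode on a circuit with $n\ge4$ stations, and let $N\ge1$ be an integer and $w>0$. If a randomized online algorithm satisfies $\E[\ALG(\sigma)]\le w$ whenever $\OPT(\sigma)\le2N+2$, then
\[
w\ge2p\,(N-7).
\]
In particular, no online algorithm is $c$-competitive w.r.t.\ the maximum waiting time for any $c<\lfloor n/2\rfloor$.
\end{theorem}

\begin{proof}
Take the sequence of Example~\ref{ex:tram} and consider one phase. Let $g$ and $g'$ be the minimum of $\E[q_e]$ over the arcs $e=2,4,\dots,2p$ at its beginning and at its end, respectively. Let $T$ be the end of Step~2. All patterns $\Pi_\gamma$ cover all even arcs, so Lemma~\ref{lem:backlog}(a) gives
\[
\E[q_{2i}(T)]\ge g+N-1\qquad(1\le i\le p).
\]

Consider the difference $\sum_{i=1}^p\bigl(q_{2i}(T)-q_{2i-1}(T)\bigr)$. Every waiting group contributes at most $1$ to it. Among the groups of Step~2, only those on $R_p$ contribute at all. These are released at every second time, and those still waiting were released in $[T-\ALG,T)$. The difference is therefore at most $\ALG/2+1+\old$, and its expectation is at most $w/2+2$.

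The backlogs at time $T$ are independent of $\alpha$. Using $p\ge2$, we obtain
\[
\E[q_{2\alpha+1}(T)]=\frac1p\sum_{i=1}^p\E[q_{2i-1}(T)]\ \ge\ g+N-2-\frac{w}{2p}.
\]
By Lemma~\ref{lem:backlog}(a), this backlog drops by at most $1$ in Step~3. Now apply Lemma~\ref{lem:backlog}(c) twice: in Step~4 from arc $2\alpha+1$ to arc $2$, and in Step~5 from arc $2$ to each even arc. This yields
\[
g'\ge g+N-7-\frac{w}{2p}.
\]

On the other hand, at most $N+1$ groups using a given arc are released at any one time. So every backlog is at most $(N+1)\ALG$, and $g'\le(N+1)w$ in every phase. As the number of phases is arbitrary, we must have $N-7-w/(2p)\le0$.

For a $c$-competitive algorithm we can take $w=c(2N+2)+\beta$. Letting $N\to\infty$ gives $c\ge p$.
\hfill$\square$
\end{proof}

\paragraph{Online algorithm:}
Admitting passengers whenever there is room, as the algorithm SIR of~\cite{BQW} does, is not competitive: a stream of groups on $[1,2]$ blocks a single passenger on $[2,2]$ for as long as it lasts. Some seats have to be left empty on purpose. However, a seat left empty without need may never be made up for. Our algorithm first determines, for each arc, a number of seats that it can afford to leave out. It then treats these seats as additional passengers and serves everything from first-in-first-out queues.

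Fix $\delta>0$. At an integer time $t$, all passengers with $a_j\le t$ are known. Let $F^*(t)$ be the minimum delay of a plan for them (zero if there are none). We keep an estimate $f(t)\ge F^*(t)$, defined by $f(0)=0$ and
\[
f(t)=\begin{cases}f(t-1)&\text{if }F^*(t)\le f(t-1),\\ \lceil(1+\delta)F^*(t)\rceil&\text{otherwise.}\end{cases}
\]
The \emph{due round} of passenger $j$ is $b_j=a_j+f(a_j)$. For a set $X$ of passengers and a real number $x$, put
\[
X^+(x)=|\{j\in X:a_j\le x\}|,\qquad X^-(x)=|\{j\in X:b_j\le x\}|.
\]
A passenger is \emph{short} if the path has only one arc, and \emph{long} otherwise. Let $m=\lceil n/2\rceil$ be the middle arc, and let
\begin{itemize}
\item $S_e$ be the set of short passengers on arc $e$,
\item $P_e$ and $D_e$ be the sets of long passengers starting and ending at $v_e$, respectively, for $1\le e<n$,
\item $M$ be the set of long passengers using arc $m$.
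\end{itemize}

A \emph{vacancy} on arc $e$ is a placeholder with path $[e,e]$. It stands for a seat that is empty on this arc or carries a short passenger. Let $U_e(t)$ be the number of vacancies on $e$ created up to time $t$, with $U_e(0)=0$. Given the earlier values, we take $(U_1(t),\dots,U_n(t))$ to be the componentwise least integer solution of
\begin{subequations}\label{eq:U}
\begin{align}
U_e(t)&\ge U_e(s)+|\{j\in S_e:s<a_j,\ b_j\le t\}| &&(1\le e\le n,\ 0\le s<t),\label{eq:short}\\
U_{e+1}(t)+P_e^+(t)&\ge U_e(t)+D_e^-(t) &&(1\le e<n),\label{eq:right}\\
U_e(t)+D_e^+(t)&\ge U_{e+1}(t)+P_e^-(t) &&(1\le e<n),\label{eq:left}\\
U_m(t)+M^+(t)&\ge Kt.\label{eq:mid}
\end{align}
\end{subequations}
Here $s$ ranges over integers. Inequalities \eqref{eq:right} and \eqref{eq:left} express that as many seats leave $v_e$ as arrive there, given that each passenger may be served in any round between $a_j$ and $b_j$. We set $U_e(x)=U_e(\lfloor x\rfloor)$ for real $x\ge0$ and $U_e(x)=0$ for $x<0$. Then \eqref{eq:right} and \eqref{eq:left} hold for all real arguments.

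Vacancies and long passengers are called \emph{items}. The \emph{key} of a vacancy is its creation time, and the key of a long passenger $j$ is $(a_j+b_j)/2$. Each item belongs to exactly one of the queues $Q_1,\dots,Q_n$:
\begin{itemize}
\item $Q_m$ contains the items whose path contains arc $m$,
\item $Q_e$ with $e>m$ contains the items whose first arc is $e$,
\item $Q_e$ with $e<m$ contains the items whose last arc is $e$.
\end{itemize}
Each queue is sorted by key, with ties broken by the order in which the items become known.

A \emph{chain} is formed as follows. Remove the first item of $Q_m$. As long as the chain ends with an arc $e<n$, remove the first item of $Q_{e+1}$ and append it. As long as the chain begins with an arc $e>1$, remove the first item of $Q_{e-1}$ and prepend it. The paths of a chain partition the circuit, so a chain fits into one seat for one round. A \emph{block} consists of $K$ consecutive chains.

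\medskip\noindent
RAC (``Reserve And Chain''): at each time $t=1,2,\dots$
\begin{enumerate}
\item Compute $f(t)$ and solve \eqref{eq:U}. Create $U_e(t)-U_e(t-1)$ vacancies on each arc $e$.
\item Give the new vacancies on $e$ to the passengers $j\in S_e$ with $a_j\le t$ who do not have one yet, in order of release. Any remaining new vacancies stay empty.
\item If the next block can be formed from items with key at most $t$, remove it from the queues and serve it in round $t$. Otherwise, leave the queues unchanged and skip this round.
\end{enumerate}
All items with key at most $t$ are known at time $t$, and they form an initial segment of each queue. Hence RAC is an online algorithm, and the contents of the blocks do not depend on the times at which they are served.

For the analysis, let $f_1<\dots<f_r$ be the values of $f(t)$ for $t\ge1$. Put $F=f_r$ and $\Lambda=f_1+\dots+f_{r-1}$. Since $f_{i+1}\ge(1+\delta)f_i$, we have
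\begin{equation}\label{eq:guess}
F\le(1+\delta)F^*+1\qquad\text{and}\qquad\Lambda\le F/\delta .
\end{equation}
We first show that RAC does not create too many vacancies, however long it runs.

\begin{lemma}\label{lem:vac}
For every $t\ge1$, system \eqref{eq:U} has a least integer solution, and this solution satisfies
\[
U_m(t)+M^-(t)\le K(t+\Lambda).
\]
\end{lemma}

\begin{proof}
Choose integers $0=\tau_0<\dots<\tau_{r-1}$ and $\tau_r=\infty$ such that $f(t)=f_i$ for $\tau_{i-1}<t\le\tau_i$. The passengers with $a_j$ in this range have a plan with delay at most $f_i$, and it uses only rounds in $(\tau_{i-1},\tau_i+f_i]$. Superimpose these $r$ plans. Every passenger $j$ receives a round $s_j\in[a_j,b_j]$. In round $s$, each arc is used by at most $K\kappa(s)$ passengers, where
\[
\kappa(s)=|\{i:\tau_{i-1}<s\le\tau_i+f_i\}|,\qquad\text{so that}\qquad t\le\sum_{s=1}^t\kappa(s)\le t+\Lambda .
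\]
For a set $X$ of passengers, let $X^*(t)=|\{j\in X:s_j\le t\}|$. Then $X^-(t)\le X^*(t)\le X^+(t)$. Define
\[
W_e(t)=K\sum_{s=1}^t\kappa(s)-|\{j\text{ long}:j\text{ uses }e,\ s_j\le t\}| .
\]
These numbers satisfy
\begin{align*}
W_e(t)-W_e(s)&\ge|\{j\in S_e:s<s_j\le t\}|\qquad(s<t),\\
W_e(t)+D_e^*(t)&=W_{e+1}(t)+P_e^*(t),\\
Kt\le W_m(t)+M^*(t)&\le K(t+\Lambda).
\end{align*}

Assume inductively that $U_e(s)\le W_e(s)$ for all $e$ and all $s<t$. Then the three relations show that $(W_1(t),\dots,W_n(t))$ solves \eqref{eq:U}. Each inequality of \eqref{eq:U} bounds one unknown from below, either by a constant or by another unknown plus a constant. So the integer solutions are closed under componentwise minima, and they are nonnegative by \eqref{eq:short}. Hence a least one exists, and $U_e(t)\le W_e(t)$ for all $e$. Finally, $U_m(t)+M^-(t)\le W_m(t)+M^*(t)\le K(t+\Lambda)$.
\hfill$\square$
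\end{proof}

\begin{lemma}\label{lem:short}
Every short passenger $j$ receives a vacancy with key in $[a_j,b_j]$.
\end{lemma}

\begin{proof}
No vacancy is given to $j$ before time $a_j$. Suppose that $j\in S_e$ has none after time $b_j$. Let $J$ consist of $j$ and its predecessors in $S_e$. As $f$ is nondecreasing, $b_i\le b_j$ for all $i\in J$. Let $s\in\{0,\dots,b_j\}$ be the last time after which every $i\in J$ with $a_i\le s$ has a vacancy. Then $s<a_j$.

At each of the times $s+1,\dots,b_j$, some eligible member of $J$ is left without a vacancy. So all $U_e(b_j)-U_e(s)$ vacancies created at these times go to members $i\in J$ with $a_i>s$. By \eqref{eq:short}, they suffice for all such members, including $j$. This is a contradiction.
\hfill$\square$
\end{proof}

As $\sigma$ is finite, \eqref{eq:right}--\eqref{eq:mid} imply $U_e(t)\to\infty$ for every $e$. So all queues are infinite, and the blocks $1,2,\dots$ are well defined. Let $\bl(u)$ be the number of the block containing item $u$, with $\bl(u)=\infty$ if there is none. The next lemma shows that the bound on the distance between block number and key grows by only $F/2$ per arc. A long passenger accounts for $F$, but also covers at least two arcs. This is the reason for placing the short passengers into vacancies.

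\begin{lemma}\label{lem:blocks}
Let $h_0=F/2$ and $h_i=(i+2)F/2$ for $i\ge1$. Every item $u\in Q_e$ satisfies
\[
\key(u)-h_{|e-m|}\ \le\ \bl(u)\ \le\ \key(u)+h_{|e-m|}+\Lambda .
\]
\end{lemma}

\begin{proof}
Let $Q_e(x)$ be the number of items of $Q_e$ with key at most $x$, counted before any removals. We repeatedly use that a long passenger $j$ satisfies
\begin{equation}\label{eq:key}
b_j-F/2\le\key(j)\le a_j+F/2 .
\end{equation}

\emph{The middle queue.} Blocks $1,\dots,s$ contain exactly the first $Ks$ items of $Q_m$. By \eqref{eq:mid} and \eqref{eq:key},
\[
Ks\le U_m(s)+M^+(s)\le Q_m(s+F/2).
\]
So these items have keys at most $s+F/2$, which proves the lower bound. By \eqref{eq:key} and Lemma~\ref{lem:vac}, the position in $Q_m$ of an item with key $x$ is at most
\[
Q_m(x)\le U_m(x+F/2)+M^-(x+F/2)\le K\bigl(\lfloor x+F/2\rfloor+\Lambda\bigr).
\]
This proves the upper bound.

\emph{The queues to the right.} Let $e=m+i<n$ with $i\ge0$, and assume the claim for $Q_m,\dots,Q_e$. Put $h=(i+2)F/2$. Two kinds of items have $e$ as their last arc.
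\begin{itemize}
\item A vacancy $u$ on $e$ lies in $Q_e$, and $h_i\le h$. So $\key(u)-h\le\bl(u)\le\key(u)+h+\Lambda$.
\item A passenger $j\in D_e$ uses at least two arcs, and hence lies in $Q_m$ or in some $Q_{e'}$ with $m<e'<e$. In both cases, the claim holds for $j$ with $h-F/2$ in place of the respective $h_{i'}$. With \eqref{eq:key}, this gives $b_j-h\le\bl(j)\le a_j+h+\Lambda$.
\end{itemize}
For real $x$, let $Z(x)$ be the number of items with last arc $e$ and block number at most $x$, and put $y=x-h-\Lambda$. The two cases, together with \eqref{eq:right}, \eqref{eq:left} and \eqref{eq:key}, yield
\begin{align*}
Z(x)&\le U_e(x+h)+D_e^-(x+h)\le U_{e+1}(x+h)+P_e^+(x+h)\le Q_{e+1}(x+h+F/2),\\
Z(x)&\ge U_e(y)+D_e^+(y)\ge U_{e+1}(y)+P_e^-(y)\ge Q_{e+1}(y-F/2).
\end{align*}
A chain takes an item from $Q_{e+1}$ exactly if it contains an item with last arc $e$. So the items $u\in Q_{e+1}$ with $\bl(u)\le x$ are precisely the first $Z(x)$ items of this queue. Since $h+F/2=h_{i+1}$, the first line shows that $\bl(u)\le x$ implies $\key(u)\le x+h_{i+1}$. The second line shows that $\key(u)\le x-h_{i+1}-\Lambda$ implies $\bl(u)\le x$. This is the claim for $Q_{e+1}$.

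\emph{The queues to the left.} Reversing the order of the arcs exchanges start stations with destinations, and \eqref{eq:right} with \eqref{eq:left}. The same induction therefore applies.
\hfill$\square$
\end{proof}

We can now show that Example~\ref{ex:tram} is asymptotically a worst case.

\begin{theorem}\label{th:upper}
Consider one or several VIPAs of any capacity in tram mode on a circuit with $n$ stations, where no ride passes through the origin. With $\delta=1/\sqrt{p+3}$, RAC is $c$-competitive w.r.t.\ the maximum waiting time for
\[
c=\Bigl(\sqrt{\lfloor n/2\rfloor+3}+1\Bigr)^2=\frac n2+O(\sqrt n).
\]
More precisely, $\RAC(\sigma)\le c\cdot\OPT(\sigma)+(3c+3)\,|C|$.
\end{theorem}

\begin{proof}
Every arc $e$ satisfies $|e-m|\le p$. Put $H=(p+2)F/2$. By Lemma~\ref{lem:blocks}, all items of block $s$ have keys at most $s+H$. By induction on $s$, block $s$ is therefore served no later than in round $s+\lceil H\rceil$.

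A passenger $j$ either is an item $u$ or, by Lemma~\ref{lem:short}, travels in an item $u$. In both cases $a_j\le\key(u)\le a_j+F$. By Step~3 of RAC, $j$ is not served before round $a_j$. By Lemma~\ref{lem:blocks}, $j$ is served no later than in round
\[
\bl(u)+\lceil H\rceil\le a_j+F+H+\Lambda+\lceil H\rceil\le a_j+(p+3)F+\Lambda+1 .
\]
Lemma~\ref{lem:rounds} and \eqref{eq:guess} now give
\[
\RAC(\sigma)\le(p+3)F+\Lambda+3\le\Bigl(p+3+\frac1\delta\Bigr)\Bigl((1+\delta)\bigl(\OPT(\sigma)+2\bigr)+1\Bigr)+3 .
\]
For the chosen $\delta$ we have $(p+3+1/\delta)(1+\delta)=c$, and the assertion follows.
\hfill$\square$
\end{proof}

\begin{remark}\mbox{}
\begin{itemize}
\item The term $O(\sqrt n)$ comes only from estimating the optimum. If a bound $B\ge\OPT(\sigma)$ is known in advance, we can use $f(t)=\lfloor B\rfloor+2$ throughout. Then $\Lambda=0$, and nobody waits longer than $(p+3)(B+2)+3$. By Theorem~\ref{th:lower}, no algorithm can guarantee less than $pB-O(p)$. So the best factor in front of $B$ lies between $p$ and $p+3$.
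\item It is not necessary to compute $F^*(t)$ exactly. We may use the least integer delay for which a fractional plan exists, which can be found by linear programming. The numbers $W_e(t)$ in Lemma~\ref{lem:vac} are then real, but $(\lfloor W_e(t)\rfloor)_e$ still solves \eqref{eq:U}, since all constants in this system are integers.
\end{itemize}
\end{remark}

\subsection{Tram mode with rides through the origin}\label{sec:through}

Theorem~\ref{th:upper} relies on the assumption from~\cite{BQW} that nobody stays on board at $v_0$. In the proof of Theorem~\ref{th:lower}, only the path $R_p$, which has no odd arc, limits the growth of the backlog. If rides may pass through the origin, this path can be extended by an odd arc as well.

\begin{example}\label{ex:through}
Let $n\ge4$, $K\ge2$ and $N=20K$. We use only the stations $v_0,\dots,v_3$ and treat the way from $v_3$ to $v_0$ as a single arc $4$. Paths are written as lists of their arcs, so that $(4,1)$ passes through the origin. A \emph{pause} is one time unit without releases. A phase consists of the following steps.
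\begin{enumerate}
\item Release the pattern $\{(1,2),(4)\}$ for $N$ time units. At the first of these times, also release $N$ single passengers on $(2,3)$.
\item At each time of a long stretch, release $K-1$ passengers on each of $(1,2)$ and $(3,4)$, and one passenger on each of $(2,3)$ and $(4,1)$.
\item Choose $\alpha\in\{1,3\}$ uniformly and independently. After a pause, release $\{(\alpha)\}$ for $N$ time units.
\item Release $\{(1,2),(3,4)\}$ for a long stretch.
\item Release $\{(2,3),(4,1)\}$ for a long stretch, and then make a pause.
\end{enumerate}
The adversary again starts a lap with all VIPAs at every integer time. On each path it serves, in order of release, as many passengers as have just been released, except that the $N$ extra passengers form a stock on $(2,3)$. In Step~2, one seat is devoted to $(2,3)$ and $(4,1)$. The pauses allow the last rides on $(4,1)$ to finish.

If $\alpha=3$, then in each lap of Step~1 the adversary serves one passenger on $(2,3)$ in place of one on $(1,2)$. This moves the stock to $(1,2)$. For either value of $\alpha$, the stock avoids arc $\alpha$ and is cleared in Step~3, one passenger per lap. It never exceeds $N$ passengers. Since $K\ge2$, its path is served in every lap of Steps~2 and~3 other than the pause. Hence $\OPT(\sigma)\le2N+2$.
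\end{example}

\begin{theorem}\label{th:through}
Consider a circuit with $n\ge4$ stations where rides may pass through the origin, and let $K=k\cdot\capV\ge2$. For every randomized online algorithm, $\E[\ALG(\sigma)]$ is unbounded on the sequences with $\OPT(\sigma)\le(40K+2)\,|C|$. In particular, no online algorithm is competitive w.r.t.\ the maximum waiting time.
\end{theorem}

\begin{proof}
Suppose that $w>0$ is a bound, and take the sequence of Example~\ref{ex:through}. Let $g$ be the minimum of $\E[q_2]$ and $\E[q_4]$ at the beginning of a phase, and let $T$ be the end of Step~2. By Lemma~\ref{lem:backlog}(a),
\[
\E[q_2(T)+q_4(T)]\ge2g+N/K-2=2g+18 .
\]
Every path of Step~2 has one even and one odd arc, and no path used has two even arcs. So $q_1(T)+q_3(T)\ge q_2(T)+q_4(T)-\old$, and therefore $\E[q_\alpha(T)]\ge g+17/2$.

By Lemma~\ref{lem:backlog}(a), this backlog drops by at most $2$ in Step~3. By Lemma~\ref{lem:backlog}(c), Step~4 transfers it to both arcs $\alpha$ and $\alpha+1$ with a loss of at most $2$. Each of the arcs $2$ and $4$ shares a path of Step~5 with $\alpha$ or with $\alpha+1$. So the long stretch of Step~5 transfers the backlog to both even arcs, again with a loss of at most $2$. The final pause costs at most $2$ more.

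Thus $g$ grows by at least $1/2$ per phase. This is impossible for arbitrarily many phases, since $g\le(N+1)w$ as before.
\hfill$\square$
\end{proof}

\subsection{Elevator mode}

Now one VIPA runs on a line $(v_0,v_1,v_2,\dots)$ with unit distances. It starts in $v_0$, drives at unit speed, and may wait or turn at any station. We show that the negative result of Krumke et al.~\cite{Krumke} for the uniform metric has a counterpart on the line, for every capacity. Groups (with $K=\capV$) and long stretches are defined as before, and Lemma~\ref{lem:backlog}(b) remains valid. We write $x\to y$ for a group traveling from $v_x$ to $v_y$.

\begin{example}\label{ex:elevator}
Let $N=20$. A phase consists of the following steps, where releases occur at the beginning of each period.
\begin{enumerate}
\item For $N$ periods of length $4$, release $0\to2$ and $2\to0$. In the first period, also release $N$ groups $1\to2$.
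\item Continue with $0\to2$ and $2\to0$, in periods of length $4$, for a long stretch.
\item Choose one of two endings by an independent fair coin.
\begin{itemize}
\item[(i)] For $N$ periods of length $4$, release $2\to0$. Then release $0\to1$ and $1\to0$, in periods of length $2$, for a long stretch.
\item[(ii)] Release nothing for $2N+1$ time units. Then release $1\to2$ and $2\to1$, in periods of length $2$, for a long stretch. Finally, release nothing for one time unit.
\end{itemize}
\end{enumerate}
For ending (i), the adversary shuttles between $v_0$ and $v_2$ and uses its first $N$ upward trips for the groups $1\to2$. Each group $0\to2$ is thereby postponed by $N$ periods, and the last of them are served in the first $N$ periods of the ending. The adversary then shuttles between $v_0$ and $v_1$.

For ending (ii), the adversary brings the first group $0\to2$ to $v_2$ and fetches the $N$ groups $1\to2$ from there. It then shuttles between $v_2$ and $v_0$ with a lag of $2N$. In the $2N+1$ time units without releases, it catches up and moves to $v_1$. It then shuttles between $v_1$ and $v_2$, and returns to $v_0$ in the last time unit.

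In both cases, the adversary ends the phase in $v_0$ with all passengers served, and $\OPT(\sigma)\le4N=80$.
\end{example}

\begin{theorem}\label{th:elevator}
Consider one VIPA of any capacity in elevator mode on a line with at least three stations and unit distances. For every randomized online algorithm, $\E[\ALG(\sigma)]$ is unbounded on the sequences with $\OPT(\sigma)\le80$. In particular, no online algorithm is competitive w.r.t.\ the maximum waiting time.
\end{theorem}

\begin{proof}
Suppose that $w>0$ is a bound, and take the sequence of Example~\ref{ex:elevator}. For $i=1,2$, let $u_i$ and $d_i$ be the backlogs on the edge $v_{i-1}v_i$ in upward and downward direction. Put
\[
\Phi=2(d_1+u_2),\qquad\Phi_\uparrow=2(u_1+u_2),\qquad\Phi_\downarrow=2(d_1+d_2).
\]

\emph{Effect of the pickups.} For integers $t<t'$, the pickups in $[t,t')$ reduce each of these three quantities by at most $t'-t+6$. Indeed, let $\nu_i$ be the number of traversals of edge $i$ that begin in this interval, so that $\nu_1+\nu_2\le t'-t$. The traversals of an edge alternate in direction, so at most $(\nu_i+1)/2$ of them have a given direction. All but at most $\capV$ of the passengers picked up in the interval are also delivered in it. So the pickups reduce each of $u_i$ and $d_i$ by at most $(\nu_i+1)/2+1$, as required.

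\emph{Steps 1 and 2.} Let $g$ and $g'$ be the values of $\E[\Phi]$ at the beginning and at the end of a phase, and let $T$ be the end of Step~2. The periodic releases add $4$ to $\Phi$ per period, and the extra groups add $2N$. Hence $\E[\Phi(T)]\ge g+2N-6$. To the quantity
\[
\Phi_\uparrow+\Phi_\downarrow-2\Phi=2(u_1-u_2+d_2-d_1),
\]
the groups $0\to2$ and $2\to0$ contribute $0$, and any other group contributes at least $-2$. By Lemma~\ref{lem:backlog}(b),
\[
\E[\Phi_\uparrow(T)+\Phi_\downarrow(T)]\ge2g+4N-14 .
\]

\emph{The endings.} In ending (i), each period adds its own length to $\Phi_\downarrow$. The groups of the long stretch contribute equally to $\Phi$ and $\Phi_\downarrow$. So the phase ends with
\[
\Phi\ge\Phi_\downarrow(T)-6-2\,\old .
\]
In ending (ii), each period adds its own length to $\Phi_\uparrow$. The groups of the long stretch contribute equally to $\Phi$ and $\Phi_\uparrow$, and the last time unit reduces $\Phi$ by at most $7$. So the phase ends with
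\[
\Phi\ge\Phi_\uparrow(T)-(2N+1)-6-2\,\old-7 .
\]
The coin is independent of the backlogs at time $T$, and $\old\le\ALG/w$ in both cases. Therefore
\[
g'\ge\tfrac12(2g+4N-14)-\tfrac12(2N+20)-2=g+N-19=g+1 .
\]
At most $N+2$ groups are released at any one time, so $\E[\Phi]\le4(N+2)w$ throughout. For sufficiently many phases, this is a contradiction.
\hfill$\square$
\end{proof}

\section{Concluding Remarks}

Table~\ref{tab:results} collects the bounds. They also hold for the maximum time from release to delivery, because RAC and the adversaries in our examples take every passenger to the destination without detour or waiting.

\begin{table}[ht]
\centering
\caption{Competitive ratios w.r.t.\ the maximum waiting time, with an additive constant and without transfers. The lower bounds apply to randomized algorithms; RAC is deterministic.}
\label{tab:results}
{\small
\begin{tabular}{|l|l|c|c|}
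\hline
Mode & Assumptions & Lower bound & Upper bound\\
\hline
Tram, no rides through $v_0$ & $n\ge4$, any $k$ and $\capV$ & $\lfloor n/2\rfloor$ & $n/2+O(\sqrt n)$\\
Tram, rides through $v_0$ & $n\ge4$, $k\cdot\capV\ge2$ & $\infty$ & --\\
Elevator, one VIPA & at least 3 equidistant stations & $\infty$ & --\\
\hline
\end{tabular}}
\end{table}

For the design of subnetworks as proposed in~\cite{BQW}, the worst case suggests the following:
\begin{itemize}
\item A circuit should have a station at which all passengers leave.
\item The ratio then depends on the number of stations. Larger or more numerous vehicles do not improve its leading term, and neither does randomization.
\end{itemize}
The lower bounds use long periods of full load, so they do not describe lightly loaded systems. It remains open
\begin{itemize}
\item whether the term $O(\sqrt n)$ can be replaced by a constant when the optimum is unknown,
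\item what the best ratio is in the lunch scenario of~\cite{BQW}, where every ride starts or ends in the origin,
\item which ratios can be achieved for waiting time and total tour length simultaneously.
\end{itemize}

\end{document}
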